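\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Global Convergence and Generic Conflict Resolution in the Constant-Rate Fluid Model of the Tangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the delay differential equations introduced by Ferraro, King and Shorten to describe conflicting branches of the Tangle under random tip selection. For a constant arrival rate, a fixed delay and any number of branches, we prove that every solution with admissible initial data converges to a static solution. For an open and dense set of data exactly one branch survives. We characterise the losing branches and show that their tips decay like $1/t$, with an explicit constant. This proves a corrected form of a conjecture of those authors: the exceptional data are nowhere dense, but they include branches that are not exactly balanced. We also construct a periodic arrival rate under which a conflict persists for an open set of initial states.
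\end{abstract}

\section{Introductory remarks}

A distributed ledger is useful only if its users come to agree on one record. In the Tangle \cite{Popov} the record is a Directed Acyclic Graph (DAG). Each new transaction approves two unapproved ones, called \emph{tips}, and joins the graph after a proof of work of duration $h$. Incompatible transactions are never approved together, so a conflict splits the tips into classes, called \emph{types}, which compete for new arrivals. We ask whether this competition ends.

\subsection{Motivational example}

Suppose that a token used as a deposit for a shared resource is spent $d$ times. The owner of the resource sees $d$ branches, with arbitrary sizes and arbitrary amounts of work in progress. A large branch attracts more arrivals, but these consume its tips, and their effect is felt only after a delay. A linearization cannot exclude sustained oscillations between the branches, nor can it tell the owner when a lead has become final.

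\subsection{Related work}

Ferraro, King and Shorten \cite{FKS} proposed a fluid model for this situation. Their Theorem 1 lists the static solutions at constant arrival rate and studies them by linearization: those with several types are unstable, and those with one type are stable once the absent types are discarded. They conjectured that every solution converges to a single type, unless its branches are exactly balanced.

The closest later result is due to King \cite{King}, who derived the fluid limit rigorously and proved global exponential convergence for $d=1$, that is, when there is no conflict. The single-type model has since been extended to random delays \cite{FengKing}, and to more parents and adversarial arrivals \cite{FPKS}. We know of no earlier global convergence result for any $d\ge2$.

For the deterministic fluid model, this paper adds the following.
\begin{itemize}
\item At constant arrival rate, convergence of all admissible solutions for every $d$, with the exact decay rate of the losing types.
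\item At constant arrival rate, a necessary and sufficient condition for a type to lose, and a proof that generically one type survives.
\item A periodic arrival rate that makes a conflict stable.
\end{itemize}

The main tool is a Lyapunov--Krasovskii functional \cite{HVL}. Its entropy term was suggested by the free energy of the incremental EM algorithm \cite{NH}. The use of two moments to bound an integral over the delay interval is the idea behind the inequality of Seuret and Gouaisbaut \cite{SG}. Our initial data, and the identity $m=x+P$ below, are multi-type versions of those in \cite{King}.

\subsection{Organization}

Section \ref{sec:model} presents the model and the main theorem. Section \ref{sec:lyap} constructs the functional, and Section \ref{sec:proof} proves the theorem. Section \ref{sec:per} treats periodic arrivals, and Section \ref{sec:concl} concludes.

\section{The mathematics of conflicts on the Tangle}
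\label{sec:model}

\subsection{Fluid model}

Let $l_i$, $x_i$ and $w_i$ be the rescaled numbers of tips, free tips and pending tips of type $i\in\{1,\dots,d\}$, and let $a(t)$ be the arrival rate. The model of \cite{FKS} is, for $t>0$,
\begin{align}
x_i'(t)&=a(t-h)\,p_i(t-h)-a(t)\,u_i(t),\label{eq:x}\\
l_i'(t)&=a(t-h)\,\big(p_i(t-h)-u_i(t-h)\big),\label{eq:l}\\
w_i(t)&=l_i(t)-x_i(t)=\int_{t-h}^t a(\tau)\,u_i(\tau)\,d\tau,\label{eq:w}\\
p_i&=\frac{l_i^2}{S},\qquad u_i=\frac{2x_il_i}{S},\qquad S=\sum_{j=1}^d l_j^2.\label{eq:pu}
\end{align}
An \emph{admissible initial datum} $\phi$ consists of numbers $x_i(0)>0$ and continuous functions $p_i,u_i$ on $[-h,0]$ such that
\[
\sum_i p_i=1,\qquad 0\le u_i\le 2p_i .
\]
Every continuous history with $0<x_i\le l_i$ that satisfies (\ref{eq:w}) at $t=0$ gives such a datum. Let $\mathcal D$ be the convex set of admissible data, with the uniform topology.

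Solutions are built in steps of length $h$. On $[0,h]$,
\[
l_i(t)=x_i(0)+\int_{-h}^{t-h}a\,p_i+\int_{t-h}^0a\,u_i>0 .
\]
Then (\ref{eq:x}) is a linear equation for $x_i$ with a positive solution, and (\ref{eq:w}) gives $x_i\le l_i$. The state at time $h$ is therefore admissible again. Thus there is a unique global solution, and on bounded intervals it depends continuously on $\phi$.

For $a\equiv1$, each non-empty set $A\subseteq\{1,\dots,d\}$ of size $k$ gives a static solution \cite{FKS}:
\begin{equation}\label{eq:static}
l_i=2x_i=2w_i=\begin{cases}2h/k& i\in A,\\ 0& i\notin A.\end{cases}
\end{equation}

\subsection{Global behaviour of conflicts in the fluid model}

\begin{theorem}\label{thm:main}
Consider (\ref{eq:x})--(\ref{eq:pu}) with $d\ge1$, $h>0$, $a\equiv1$ and initial data in $\mathcal D$.
\begin{itemize}
\item[(i)] Every solution converges to the static solution (\ref{eq:static}) of some set $A=A(\phi)$, the set of \emph{survivors}. With $k=|A|$,
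\[
\lim_{t\to\infty}t\,l_j(t)=\frac{4h^2}{k}\qquad\text{for every } j\notin A .
\]
\item[(ii)] The static solutions with $k=1$ are asymptotically stable for the nonlinear system.
\item[(iii)] A type $j$ fails to survive if and only if, for some type $i$, we have $l_i\ge l_j$ and $l_i\not\equiv l_j$ on some interval $[T,T+2h]$ with $T\ge0$. If $i$ and $j$ both survive, then either they have identical initial data or $l_i-l_j$ changes sign in every such interval.
\item[(iv)] The data with exactly one survivor form an open and dense subset of $\mathcal D$.
\item[(v)] For $d=2$ there are data in which the two types are not identical and both survive.
\end{itemize}
\end{theorem}

\noindent\emph{Remark:} By (v), the conjecture of \cite{FKS} is false if ``exactly balanced'' means that the branches have identical tip counts. Parts (i), (iii) and (iv) give the corrected statement. Part (i) also shows that the approach to a single type is not exponential when $d\ge2$. The absent types are neutral directions of the linearization, so (ii) does not follow from linear analysis.

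\medskip
Replacing $l_i(t)$ by $l_i(ht)/h$, and likewise $x_i$ and $w_i$, we take $h=1$ in all proofs. Until Section \ref{sec:per}, $a\equiv1$.

\section{A Lyapunov functional}
\label{sec:lyap}

\subsection{Basic estimates}

Define
\[
m_i(t)=l_i(t+1),\qquad P_i(t)=\int_{t-1}^tp_i,\qquad b_i=1-\frac{2x_i}{l_i}\in[-1,1].
\]
We omit the index when only one type is involved. The functions $m$ and $x+P$ agree at $t=0$ and have the same derivative $p-u$. Hence, for $t>0$,
\begin{equation}\label{eq:m}
m=x+P,\qquad m'=pb=\frac{l}{S}\,(l-2m+2P)=\frac{w^2-x^2}{S}.
\end{equation}
Since $\sum_iP_i=1$, we have $\sum_il_i\ge1$ and $S\ge1/d$ for $t\ge1$.

Let $M\ge2$ bound all the $l_i$ on $[0,1]$. Wherever $l\le M$, (\ref{eq:m}) gives $m'\le2(l/S)(M-m)$. By induction over unit intervals, $l_i\le M$ for all $t\ge0$. Also $|l'|\le1$ and $|x'|\le2$. It follows that $m'$ is Lipschitz on $[1,\infty)$, with a constant depending only on $d$ and $M$.

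\begin{lemma}\label{lem:drop}
If $0\le t_0\le t\le t_0+1$, then $m(t)\ge\frac56\,m(t_0)$.
\end{lemma}

\begin{proof}
Put $m_0=m(t_0)$, $I=\int_{t_0}^tp$ and $U=\int_{t_0}^tu$, so that $m=m_0+I-U$. Since $P\ge I$ we have $x\le m_0-U$, and (\ref{eq:w}) gives $w\ge U$. Hence $x/l\le(m_0-U)/m_0$, and
\[
(m_0-U)'=-2p\,x/l\ge-2p\,(m_0-U)/m_0 .
\]
Integrating gives $m_0-U\ge m_0e^{-2I/m_0}$. Thus $m\ge m_0F(I/m_0)$, where
\begin{equation}\label{eq:F}
F(R)=R+e^{-2R}.
\end{equation}
The minimum of $F$ is $(1+\log2)/2>5/6$.
\end{proof}

\subsection{The functional}

Fix a type and a time $t\ge2$, and set
\[
z=\frac lm,\quad \delta=1-z,\quad \Delta=-\log z-\delta,\quad
q=\frac Pm,\quad \alpha=2q-1,\quad s=\frac{p(t-1)}{p(t)} .
\]
By (\ref{eq:m}) and Lemma \ref{lem:drop},
\begin{equation}\label{eq:range1}
\alpha=\delta+bz,\qquad |b|\le1,\qquad-\tfrac15\le\delta<1,\qquad0<q\le1,\qquad s>0 .
\end{equation}
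Parametrise $\tau\in[t-1,t]$ by $\sigma=P(t)^{-1}\int_{t-1}^\tau p\in[0,1]$. Since $m'=pb$, we have $\int_0^1b\,d\sigma=\delta/q$. Put
\[
v=\int_0^1(2\sigma-1)\,b\,d\sigma,\qquad \mu=\int_0^1b^2\,d\sigma .
\]
The bound $|b|\le1$ and Bessel's inequality give
\begin{equation}\label{eq:range2}
|v|\le\tfrac12,\qquad \delta^2/q^2+3v^2\le\mu\le1 .
\end{equation}

Let $f(\zeta)=\log\zeta+3(1-\zeta)$ and, for $t-1\le\tau\le t$,
\[
\chi(\tau,t)=1-\int_\tau^t\frac{\min\{p(\theta),p(\theta-1)\}}{P(\theta)}\,d\theta .
\]
Then $0\le\chi\le1$, because for every $\theta\in[\tau,\tau+1]$
\[
P(\theta)=\int_\tau^\theta p(y)\,dy+\int_\theta^{\tau+1}p(y-1)\,dy
\ge\int_\tau^{\tau+1}\min\{p(y),p(y-1)\}\,dy .
\]
Write $\alpha_+=\max\{\alpha,0\}$. The functional is $V=\sum_iV_i$, where, with all quantities referring to type $i$,
\begin{equation}\label{eq:V}
V_i(t)=\int_{t-1}^tp(\tau)\left[\log\frac{m(\tau)^2}{p(\tau)}
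+f\!\left(\frac{m(\tau)}{m(t)}\right)-\frac3{10}\,\chi(\tau,t)\,b(\tau)^2\right]d\tau
-m(t)\left(1+\frac{\alpha_+^2}8\right).
\end{equation}

\begin{lemma}\label{lem:V}
The function $V$ is bounded above, and $V'\ge\frac1{100}\sum_i(m_i')^2$ for $t>2$.
\end{lemma}

\begin{proof}
The upper bound follows from $m\le M$, $-p\log p\le1$ and $f\le2$. We differentiate the four terms of (\ref{eq:V}) in turn. Let $K(s)=s\log s-s+1$.

Since $l^2=pS$, the first term has derivative
\[
p\log\frac{m^2}p-sp\log\frac{l^2}{sp}
=\big(p(t)-p(t-1)\big)(\log S-1)+p\,\big[K(s)+2\delta+2\Delta\big].
\]
The first product on the right sums to zero over the types, because $\sum_ip_i=1$.

For the second term, put $\zeta=m(\tau)/m(t)=1-q\int_\sigma^1b$. Then $\int_0^1\zeta\,d\sigma=1-\frac12(\delta+qv)$. Also $f(1)=0$, $f(z)=2\delta-\Delta$ and $\zeta f'(\zeta)=1-3\zeta$. The derivative is therefore
\[
-sp\,f(z)+pbq\int_0^1(3\zeta-1)\,d\sigma
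=p\,\Big[-s(2\delta-\Delta)+b\big(2q-\tfrac32q\delta-\tfrac32q^2v\big)\Big].
\]

Since $\chi(t-1,t)\ge0$, the derivative of the third term is at least
\[
\tfrac3{10}\,p\,\big[\min\{1,s\}\,\mu-b^2\big].
\]

Finally $m\alpha'=2p(1-s-qb)$, so the last term has derivative
\[
p\,\Big[-b-\tfrac12\alpha_+(1-s)+b\big(\tfrac14\alpha_++\tfrac18\alpha_+^2\big)\Big].
\]

Adding these gives $V'\ge\sum_ip_i\Phi_i$, where
\begin{align}
\Phi&=K(s)+(1-s)\big(2\delta-\tfrac12\alpha_+\big)+(2+s)\Delta+bN-\tfrac32q^2bv
+\tfrac3{10}\big(\min\{1,s\}\mu-b^2\big),\label{eq:Phi}\\
N&=N_0+\tfrac14\alpha_++\tfrac18\alpha_+^2,\qquad
N_0=\alpha-\tfrac32q\delta=\tfrac14\delta-\tfrac34\delta^2+bz\big(1-\tfrac34\delta\big).\nonumber
\end{align}
Since $pb^2\ge(m')^2$, the next lemma completes the proof.
\end{proof}

\subsection{The pointwise inequality}

\begin{lemma}\label{lem:Phi}
Under (\ref{eq:range1}) and (\ref{eq:range2}), $\Phi\ge b^2/100$.
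\end{lemma}

\begin{proof}
We first eliminate $s$, $\mu$ and $v$. Let $\psi(y)=e^y-1-y$, so that $\min_{s>0}[K(s)+(1-s)y]=-\psi(y)$. Given any $\Delta_0\le\Delta$, put
\[
Y_0=2\delta-\Delta_0,\qquad Y=Y_0-\tfrac12\alpha_+,\qquad\omega=\min\{1,e^Y\}.
\]
For $Z\ge0$ we have
\[
K(s)+(1-s)Y+\min\{1,s\}Z\ge-\psi(Y)+\omega(1-e^{-Z}).
\]
Indeed, for $s\ge1$ the left side is at least $Z-\psi(Y)$. For $s\le1$ it is at least $Z-\psi(Y-Z)=-\psi(Y)+e^Y(1-e^{-Z})$.

Take $Z=\frac3{10}\mu$. By concavity, $1-e^{-Z}\ge(1-e^{-0.3})\mu\ge\mu/4$. Replacing $\Delta$ by $\Delta_0$ in (\ref{eq:Phi}) and using (\ref{eq:range2}), we obtain
\begin{equation}\label{eq:red}
\Phi\ge3\Delta_0-\psi(Y)+bN-\tfrac3{10}b^2+\frac{\omega\delta^2}{4q^2}-\mathcal C,
\end{equation}
where $\mathcal C=\frac32q^2|bv|-\frac34\omega v^2$. For every $c\ge0$, completing a square and using $|v|\le\frac12$ gives
\begin{equation}\label{eq:cost}
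\mathcal C\le\frac{3c^2b^2}{4\omega}+\tfrac34|b|\,(q^2-c)_+ .
\end{equation}

We also need the function
\[
H(\delta)=3\Delta-\psi(2\delta-\Delta)=1-ze^{3\delta}-2\log z
=\sum_{n\ge2}\left(\frac2n+\frac{3^{n-1}(n-3)}{n!}\right)\delta^n .
\]
The coefficients with $n\ge3$ lie in $(0,2)$. With $g(\delta)=-\frac12+\frac23\delta+\frac{13}8\delta^2$, it follows that
\begin{equation}\label{eq:H}
H\ge\delta^2g\quad\text{for }\delta\ge0,\qquad
H\ge\delta^2g-\tfrac12\delta^4\ge-0.6\,\delta^2\quad\text{for }-\tfrac15\le\delta\le0 .
\end{equation}

\medskip
\noindent\emph{Case 1: $\delta\ge0$ and $b\ge0$.}
Take $\Delta_0=\frac12\delta^2+\frac13\delta^3$ and $c=\frac12$. Here $0\le\alpha\le1$ and $q^2\le\frac12(1+\alpha^2)$, so
\[
\tfrac34(q^2-c)_+\le\tfrac38\alpha^2\le N-N_0 .
\]
Since $\frac3{10}+\frac3{16}+\frac1{80}=\frac12$, inequality (\ref{eq:red}) gives
\[
\Phi-\tfrac1{80}b^2\ge\tfrac32\delta^2+\delta^3+\tfrac14\omega\delta^2-\psi(Y)-\tfrac3{16}(\omega^{-1}-1)b^2+G,
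\]
where
\[
G=bN_0-\tfrac12b^2=b\big(\tfrac14\delta-\tfrac34\delta^2\big)+b^2\big(\tfrac12-\tfrac74\delta+\tfrac34\delta^2\big),
\qquad Y=\tfrac32\delta-\tfrac12bz-\Delta_0 .
\]
We use twice the fact that $c_0+c_1b\ge(c_0+c_1)b^2$ on $[0,1]$ whenever $c_0\ge0$ and $c_0+c_1\ge0$.

Suppose $Y\ge0$, so that $\omega=1$. The bound $\psi(y)\le y^2/(2-2y/3)$ for $0\le y<3$ gives $\psi(Y)\le\psi(\frac32\delta-\frac12\delta^2)\le\frac98\delta^2$. Using also $\delta^3\ge\delta^2-\delta/4$,
\[
\Phi-\tfrac1{80}b^2\ge\tfrac58\delta^2+\delta^3+G
\ge b^2\big(\tfrac12-\tfrac32\delta+\tfrac58\delta^2+\delta^3\big)
\ge b^2\big(\tfrac12-\tfrac74\delta+\tfrac{13}8\delta^2\big)\ge0 .
\]

Suppose instead $Y=-y<0$. Then $y\le\frac12bz-\frac32\delta+\delta^2\le\frac12b$. Hence $\psi(Y)\le\frac12y^2\le\frac14by$ and $\omega^{-1}-1\le\frac43y$. Therefore
\begin{align*}
\Phi-\tfrac1{80}b^2\ge\tfrac32\delta^2+G-\tfrac12by
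&\ge\tfrac32\delta^2+b\big(\delta-\tfrac54\delta^2\big)+b^2\big(\tfrac14-\tfrac32\delta+\tfrac34\delta^2\big)\\
&\ge b^2\big(\tfrac14-\tfrac12\delta+\delta^2\big)\ge0 .
\end{align*}

\medskip
\noindent\emph{Case 2: $\delta\ge0$ and $b=-B<0$.}
Take $\Delta_0=\min\{\Delta,\delta\}$ and $c=q^2$. Since $\alpha\le\delta\le Y_0$, we have $Y\ge0$ and $\omega=1$. Note that $B=\delta-\alpha+B\delta\le2\delta-\alpha$. If $\alpha>0$, then $\psi'(y)\ge y$ gives
\[
\psi(Y_0)-\psi(Y)\ge\frac\alpha2\Big(\delta-\frac\alpha4\Big)
\ge\frac\alpha2\,B\Big(\frac12+\frac\alpha4\Big)=B(N-N_0).
\]
So for either sign of $\alpha$ we may replace $(Y,N)$ by $(Y_0,N_0)$ in (\ref{eq:red}). The quantity $3\Delta_0-\psi(Y_0)$ equals either $H(\delta)$ or $3\delta-\psi(\delta)\ge2\delta$. In both cases it is at least $\delta^2g$. Thus
\begin{equation}\label{eq:case2}
\Phi\ge\delta^2\Big(g+\frac1{4q^2}\Big)+\tfrac34B\delta\big(\delta-\tfrac13\big)
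+B^2\Big[z\big(1-\tfrac34\delta\big)-\tfrac3{10}\Big]-\tfrac34q^4B^2,
\end{equation}
where $q=\delta+\frac12(1-B)z\le\frac12(1+\delta)$.

Suppose $y=\frac13-\delta\ge0$. Then $q\le\frac23$, $g+1/(4q^2)\ge\frac1{16}\ge\frac3{16}y$, and $z(1-\frac34\delta)\ge\frac12+\frac54y$. Hence
\[
\Phi\ge\tfrac1{20}B^2+y\big(\tfrac3{16}\delta^2-\tfrac34B\delta+\tfrac54B^2\big)\ge\tfrac1{20}B^2 .
\]

Suppose $\delta>\frac13$. As $B\ge B^2$, the two middle terms of (\ref{eq:case2}) total at least
\[
B^2\big(1-2\delta+\tfrac32\delta^2-\tfrac3{10}\big)\ge\tfrac1{30}B^2 .
\]
Moreover $z/2\le\delta$, which gives $Bq\le\delta$. By the tangent line bound $(1+\delta)^{-2}\ge\frac{27}{32}(1-\delta)$, the other two terms total at least
\[
\delta^2\Big(g+\tfrac{27}{32}(1-\delta)-\tfrac3{16}(1+\delta)^2\Big)
=\delta^2\big(\tfrac5{32}-\tfrac{53}{96}\delta+\tfrac{23}{16}\delta^2\big)\ge0 .
\]

\medskip
In the two remaining cases $\delta=-D$ with $0<D\le\frac15$, and we take $\Delta_0=\Delta$ and $c=\frac14$. The number $\omega_0=e^{Y_0}=(1+D)e^{-3D}$ is convex and decreasing in $D$. Hence $1\ge\omega_0\ge\max\{0.65,\,1-2D\}$.

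\medskip
\noindent\emph{Case 3: $\delta<0$ and $\alpha\le0$.}
Here $\omega=\omega_0$, $q\le\frac12$ and $\mathcal C\le0.08\,b^2$. Also $\frac14+\frac34D\le\frac13z$ and $z(1+\frac34D)\ge\frac34z^2+\frac14$. By (\ref{eq:red}) and (\ref{eq:H}),
\[
\Phi-0.01\,b^2\ge0.05\,D^2+bN_0-0.39\,b^2
\ge0.05\,D^2-\tfrac13D\,z|b|+0.61\,z^2b^2\ge0 .
\]

\medskip
\noindent\emph{Case 4: $\delta<0$ and $\alpha>0$.}
Here $b=(\alpha+D)/z$ and $\omega=\omega_0e^{-\alpha/2}\ge0.394$. First,
\[
3\Delta-\psi(Y)=H-\int_0^{\alpha/2}(1-\omega_0e^{-y})\,dy\ge-0.6\,D^2-\alpha D-\tfrac18\alpha^2 .
\]
Second, $\mathcal C\le0.12\,b^2+b(\frac38\alpha+\frac3{16}\alpha^2)$. Using $\alpha^2\le\alpha$,
\begin{align*}
bN-\mathcal C-0.31\,b^2
&\ge(\alpha+D)\left[\alpha\Big(\frac34+\frac1{16z}-\frac{0.43}{z^2}\Big)+D\Big(\frac3{4z}-\frac{0.43}{z^2}\Big)\right]\\
&\ge(\alpha+D)(0.38\,\alpha+0.32\,D).
\end{align*}
For the last step, both coefficients are concave in $1/z\in[\frac56,1]$, so it suffices to check the endpoints. Third, the tangent to $e^{-5\alpha/2}$ at $\alpha=\frac15$ gives
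\[
\frac{\omega D^2}{4q^2}\ge0.65\,e^{-5\alpha/2}D^2\ge0.39\big(\tfrac32-\tfrac52\alpha\big)D^2\ge0.585\,D^2-0.195\,\alpha D .
\]
Adding the three bounds,
\[
\Phi-0.01\,b^2\ge0.255\,\alpha^2-0.495\,\alpha D+0.305\,D^2\ge\tfrac14(\alpha-D)^2\ge0.\qedhere
\]
\end{proof}

\section{Resolution of conflicts}
\label{sec:proof}

We now prove Theorem \ref{thm:main}. In this section $m=(m_1,\dots,m_d)$, and $E_A$ is the vector with entries $2/|A|$ on $A$ and $0$ elsewhere.

\subsection{Convergence and decay rate}

\begin{proof}[Proof of (i)]
By Lemma \ref{lem:V}, $m'$ is square integrable. It is also Lipschitz, so $m'\to0$. For $t\ge0$ the vector $m(t)$ lies in the compact set $\mathcal K=\{y\in[0,M]^d:\sum_iy_i\ge1\}$. On $\mathcal K$ define
\[
\mathcal G_i(y)=\frac{y_i^2}{|y|^2}\left(\frac{2y_i}{|y|^2}-1\right).
\]
Replacing the delayed values of $m$ in (\ref{eq:m}) by $m(t)$ shows that
\begin{equation}\label{eq:G}
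|\mathcal G(m(t))|\le C(d,M)\sup_{[t-2,t]}|m'|\qquad(t>2).
\end{equation}
The zeros of $\mathcal G$ in $\mathcal K$ are exactly the finitely many vectors $E_A$. Since $m$ is continuous, it converges to one of them. The limits of $x_i=m_i-P_i$ and of $w_i$ follow.

Let $j\notin A$. By Lemma \ref{lem:drop} and $S\ge1/d$, we have $|m_j-l_j|\le P_j\le2d\,l_j^2$ for $t\ge2$. So (\ref{eq:m}) gives $m_j'=-(1+o(1))\,m_j^2/S$. Since $S\to4/k$, it follows that $(1/m_j)'\to k/4$, and hence $t\,l_j(t)\to4/k$.
\end{proof}

\subsection{Stability}

\begin{lemma}\label{lem:trap}
Fix $d$, $M$, $A$ and $\epsilon>0$. There is $\epsilon_0>0$ with the following property. Suppose that a solution bounded by $M$ has at least $|A|$ survivors, and that $|m-E_A|\le\epsilon_0$ on $[T-5,T]$ for some $T\ge5$. Then $|m(t)-E_A|\le\epsilon$ for all $t\ge T-5$.
\end{lemma}

\begin{proof}
Let $k=|A|$. We claim that $V(t)$ tends to $\log(4/k)-2$ as $\sup_{[t-3,t]}|m-E_A|$ tends to zero.

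For $i\in A$ we have $p_i\to1/k$, $b_i\to0$ and $\alpha_i\to0$ on $[t-1,t]$. Hence $V_i\to(\log(4/k)-2)/k$. For $i\notin A$ every term of (\ref{eq:V}) tends to zero, because $p\le2d\,m^2$, $P\le m$ and $m(\tau)/m(t)\le6/5$. This proves the claim.

Applied to the actual set of survivors, the claim gives $\lim V\le\log(4/k)-2$. Applied at time $T-2$, together with Lemma \ref{lem:V}, it shows that $\int_{T-2}^\infty|m'|^2$ tends to zero with $\epsilon_0$. By the Lipschitz bound and (\ref{eq:G}), so does $\sup_{t\ge T}|\mathcal G(m(t))|$.

We may assume $\epsilon$ so small that $|\mathcal G|$ has a positive lower bound on $\{y\in\mathcal K:|y-E_A|=\epsilon\}$. For small $\epsilon_0$ the solution cannot reach this set.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $|A|=1$. The stepwise construction of solutions is also continuous at the datum of the static solution, since $S>0$ there. So nearby data keep $m$ close to $E_A$ up to time $5$. Every solution has at least one survivor, so Lemma \ref{lem:trap} keeps $m$ close to $E_A$ for all time. By (i), the limit must be $E_A$.
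\end{proof}

\subsection{Which types survive}

\begin{proof}[Proof of (iii)]
Put $\xi=m_i-m_j$, $\gamma=(l_i+l_j)/S$ and $\eta=(w_i+w_j)/(l_i+l_j)$. Subtract the equations $m'=(w^2-x^2)/S$ for the two types, and use $w=l-x$ and $x=m-P$. For $t\ge1$ this gives
\begin{equation}\label{eq:xi}
\xi'(t)=\gamma(t)\left[-\xi(t)+\eta(t)\,\xi(t-1)+\int_{t-1}^t\gamma(\tau)\,\xi(\tau-1)\,d\tau\right].
\end{equation}

Suppose that $\xi\ge0$ and $\xi\not\equiv0$ on $[T-1,T+1]$. The delayed terms have nonnegative coefficients, so $\xi$ stays nonnegative. It cannot vanish on all of $[T+1,\infty)$, since (\ref{eq:xi}) at $t=T+1$ and $t=T+2$ would then force $\xi\equiv0$ on $[T-1,T+1]$. As $\xi'\ge-\gamma\xi$, it is eventually positive.

If $j$ survived, then so would $i$, and we would have $\xi\to0$, $\gamma\to1$ and $\eta\to\frac12$. Choose $t_1$ such that $\xi>0$ on $[t_1-2,\infty)$ and $\eta(t)+\int_{t-1}^t\gamma>1$ for $t\ge t_1$. At the first later time when $\xi$ falls to $\frac12\min_{[t_1-2,t_1]}\xi$, equation (\ref{eq:xi}) gives $\xi'>0$. This is impossible, so $j$ does not survive. Conversely, if $j$ does not survive, then any survivor eventually exceeds it.

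Finally, let $i$ and $j$ survive, and suppose that $l_i-l_j$ does not change sign on some $[T,T+2]$. By the above it vanishes there, and by (\ref{eq:xi}) it vanishes on $[n,\infty)$ for some integer $n\ge0$. On that half-line (\ref{eq:pu}) and (\ref{eq:m}) give $p_i=p_j$, $x_i=x_j$ and $u_i=u_j$. Then (\ref{eq:x}) and (\ref{eq:l}) give $p_i=p_j$ and $u_i=u_j$ on $(n-1,n)$. If $n\ge1$, this implies $l_i=l_j$ on $[n-1,\infty)$. Descending to $n=0$, we find that the initial data of the two types coincide.
\end{proof}

\subsection{Generic and exceptional data}

\begin{proof}[Proof of (iv)]
A strict lead on an interval of length $2$ persists under small changes of the datum. By (iii), therefore, $A(\phi')\subseteq A(\phi)$ for all $\phi'$ near $\phi$. This proves openness.

Suppose that density fails. The data with $0<u_i<2p_i$ for all $i$ are open and dense in $\mathcal D$, so some non-empty open set of such data has $|A(\phi)|\ge2$ throughout. Near a point $\phi$ where $|A(\phi)|$ is smallest, we obtain an open set $\mathcal U$ on which the set of survivors is a fixed $A$, say with $1,2\in A$. We show that two solutions from $\mathcal U$ can hardly differ in an unstable direction, and then construct two that do.

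\medskip
\noindent\emph{Step 1: a cone condition.}
This is the standard Lyapunov--Perron argument. For $t\ge1$, (\ref{eq:m}) is an autonomous delay equation for $m$ with state space $X=C([-2,0];\mathbb R^d)$. Its right side is smooth near $E_A$. Hence its time-$2$ map is $C^1$ near $E_A$, and the derivative $\mathcal L$ at $E_A$ is compact \cite{HVL}.

By (\ref{eq:xi}), for a solution $y$ of the linearized equation, $\xi=y_1-y_2$ satisfies
\[
\xi'(t)=-\xi(t)+\int\xi(t-\theta)\,\nu(d\theta),
\]
where $\nu$ is Lebesgue measure on $[1,2]$ plus a mass $\frac12$ at $1$. Since $\nu$ has total mass $\frac32$, there is $\lambda>0$ with $1+\lambda=\int e^{-\lambda\theta}\nu(d\theta)$. Define on $X$
\[
\Lambda(y)=\xi(0)+\int\nu(d\theta)\int_{-\theta}^0e^{-\lambda(\tau+\theta)}\xi(\tau)\,d\tau .
\]
Differentiating along linearized solutions gives $\Lambda\circ\mathcal L=e^{2\lambda}\Lambda$.

Consider two orbits of the time-$2$ map that stay in a small ball about $E_A$. Their differences satisfy $y^{n+1}=\mathcal Ly^n+r^n$ with $\|r^n\|\le\epsilon\|y^n\|$, where $\epsilon$ tends to zero with the radius. By compactness, choose $\rho\in(1,e^{2\lambda})$ such that $\mathcal L$ has no spectrum of modulus $\rho$. The number $\Sigma=\sup_n\rho^{-n}\|y^n\|$ is finite. Sum the recursion forwards on the stable subspace of $\rho^{-1}\mathcal L$ and backwards on its unstable subspace. This gives $\Sigma\le C(\|y^0\|+\epsilon\Sigma)$, so $\Sigma\le2C\|y^0\|$ for small $\epsilon$. Consequently
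\begin{equation}\label{eq:cone}
|\Lambda(y^0)|=\Big|\sum_{n\ge0}e^{-2\lambda(n+1)}\Lambda(r^n)\Big|\le C'\epsilon\,\|y^0\|,
\end{equation}
with $C'$ independent of $\epsilon$.

\medskip
\noindent\emph{Step 2: solving backwards.}
Let $Q_i(t)=\int_{-1}^tp_i$, so that $\sum_iQ_i=t+1$. In terms of $(m,Q)$,
\[
p=Q',\qquad u=Q'-m',\qquad l(t)=m(t-1),\qquad x(t)=m(t)-Q(t)+Q(t-1).
\]
For any continuous, piecewise $C^1$ pair $(m,Q)$, these formulas imply (\ref{eq:x})--(\ref{eq:w}). The remaining equations (\ref{eq:pu}), together with $\sum_iQ_i(t-1)=t$, can be solved for $l$ and $x$:
\begin{equation}\label{eq:back}
l_i=\kappa\sqrt{p_i},\qquad x_i=\frac{\kappa\,u_i}{2\sqrt{p_i}},\qquad
\kappa=\frac{2\left(\sum_jm_j-1\right)}{\sum_ju_j/\sqrt{p_j}} .
\end{equation}
Conversely, (\ref{eq:back}) implies those equations when $\sum_iQ_i(t)=t+1$. Thus $(m,Q)(t-1)$ is a smooth function of $(m,Q,m',Q')(t)$ wherever all $p_i,u_i>0$ and $\sum_jm_j>1$. These conditions hold for $t\ge0$ along the solution from $\phi$. By induction over unit intervals, that solution has $(m,Q)\in C^{n+1}$ on $[n-1,n]$ for every $n\ge0$.

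Fix a smooth function $\beta\ge0$, not identically zero, with compact support in $(-1,0)$. Let $\mathbf e=(1,-1,0,\dots,0)$. For a large integer $T$ and small $\varepsilon>0$, define on $[T-1,T]$
\[
\tilde Q=Q,\qquad\tilde m(t)=m(t)+\varepsilon\,\beta(t-T)\,\mathbf e .
\]
Apply (\ref{eq:back}) $T$ times. Each step loses one derivative and is continuous in the corresponding norms. The perturbation vanishes near integer times, so the pieces join continuously. We obtain a solution on $[0,T]$ whose datum tends to $\phi$ as $\varepsilon\to0$. For small $\varepsilon$ this datum lies in $\mathcal U$.

\medskip
\noindent\emph{Step 3: contradiction.}
Let $y^0\in X$ be the difference $\tilde m-m$ on $[T-2,T]$. In the first backward step the numerator of $\kappa$ is unchanged, and the denominator changes by $-\varepsilon\beta'\,(p_1^{-1/2}-p_2^{-1/2})$. As $T\to\infty$, the unperturbed denominator tends to $\sqrt k$, and $p_1,p_2\to1/k$. Hence
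\[
\lim_{T\to\infty}\lim_{\varepsilon\to0}y^0/\varepsilon=\beta\,\mathbf e\quad\text{in }X,
\qquad\text{while}\quad\Lambda(\beta\,\mathbf e)>0 .
\]
Both solutions have survivors $A$. By Lemma \ref{lem:trap}, for large $T$ and then small $\varepsilon$, both stay in any prescribed ball about $E_A$ from time $T$ onwards. This contradicts (\ref{eq:cone}).
\end{proof}

\begin{proof}[Proof of (v)]
The sets $\{A(\phi)=\{1\}\}$ and $\{A(\phi)=\{2\}\}$ are disjoint and open. They are non-empty by (iv) and symmetry. Call the datum of type $1$ minus the datum of type $2$ the imbalance of $\phi$. By openness, we can choose one point in each set so that the two imbalances are linearly independent. The segment between these points lies in $\mathcal D$, and the imbalance never vanishes on it. Being connected, the segment contains a point outside both sets. At that point $A=\{1,2\}$ by (i).
\end{proof}

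\section{Example: periodic arrivals}
\label{sec:per}

The constant arrival rate entered Lemma \ref{lem:V} through the cancellation of the terms containing $\log S$. The next result shows that generic resolution of conflicts can fail without it.

\begin{theorem}\label{thm:per}
For every $d\ge2$ there is a smooth arrival rate $a\ge0$ of period $26h$ and mean $1$, vanishing on $[-h,0]$, with the following property. The system (\ref{eq:x})--(\ref{eq:pu}) has a periodic solution with $l_1=\dots=l_d>0$, which attracts exponentially all solutions with $x(0)$ in a non-empty open subset of $(0,\infty)^d$.
\end{theorem}

\noindent\emph{Remark:} In the splitting attack of \cite{Popov}, an adversary keeps two branches level by choosing where to attach. Here all transactions follow the protocol, and only their timing varies.

\begin{proof}
Let $a$ be supported in the intervals $(2n,2n+1)$, with integral $a_n$ over the $n$th one. At time $2n$ nothing is pending, so $x_i=l_i$. On $[2n,2n+1]$ the vector $l$ is constant, and $x_i$ is multiplied by $e^{-2a_nl_i/S}$. On the next unit interval $x_i$ gains $a_nl_i^2/S$, where $l$ and $S$ are evaluated at time $2n$. With $F$ as in (\ref{eq:F}),
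\begin{equation}\label{eq:map}
l_i(2n+2)=l_i(2n)\,F\!\left(\frac{a_n\,l_i(2n)}{S(2n)}\right).
\end{equation}

Let $R_0=\dots=R_{11}=\frac14$. Since $F(\frac14)<1$, there is $R_{12}>0$ with $F(R_{12})=F(\frac14)^{-12}$ and $F'(R_{12})>0$. Extend $R_n$ with period $13$, and put $y_{n+1}=y_nF(R_n)$ and $a_n=d\,y_nR_n$. Choose $y_0>0$ so that $a$ has mean $1$. Then $l_i(2n)=y_n$ is a periodic orbit of (\ref{eq:map}).

In the variables $\log l_i$, the linearization of (\ref{eq:map}) along this orbit is
\[
\theta_i\mapsto\theta_i+\Gamma_n\Big(\theta_i-\frac2d\sum_j\theta_j\Big),\qquad
\Gamma_n=\frac{R_nF'(R_n)}{F(R_n)} .
\]
Constant vectors are multiplied by $1-\Gamma_n=(1+2R_n)e^{-2R_n}/F(R_n)>0$. Over a period the product of these factors is $\prod_n(1+2R_n)e^{-2R_n}<1$.

Vectors with zero sum are multiplied by $1+\Gamma_n$. This lies in $(0,0.94)$ when $R_n=\frac14$, and in $(1,2)$ for $n=12$. Over a period the product is less than $2\cdot0.94^{12}<1$. All multipliers therefore lie in $(0,1)$, and the orbit is exponentially stable.
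\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

At constant arrival rate, every admissible solution of the fluid model settles down, whatever the number of conflicting types. A type that trails another for a time $2h$ is eliminated, and only a nowhere dense set of data ends in a tie. Under a suitable periodic load, by contrast, a tie can be stable.

These results concern the deterministic model with two approvals and a fixed delay. It remains to determine how long the stochastic Tangle takes to break a tie, and whether the functional (\ref{eq:V}) extends to random delays. It would also be useful to know how much variation in the arrival rate is compatible with the resolution of conflicts.

\end{document}
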